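# Design-Robust Panel Estimation From Pairwise Propensity Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panel estimators of average treatment effects that are consistent if either an assignment model or a two-way fixed effects model is correct. The reweighted regression of Arkhangelsky, Imbens, Lei and Luo has this property under four conditions: the number of periods $T$ is fixed, the whole treatment path is modeled, units share a common set of paths, and a quadratic "DATE equation" has a solution. We give a closed-form estimator that needs none of the four. It uses assignment probabilities only for pairs of periods, allows dynamic effects, and satisfies a finite-sample product-of-errors bound for every $T$. A linear condition replaces the DATE equation, and no doubly robust estimator exists when this condition fails. One-period probabilities cannot in general replace the pairwise ones. The estimator also attains the exact local minimax variance. Under balanced staggered adoption, it improves on the variance of the reweighted regression by a factor of order at least $T/\log T$.

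## 1 Introduction

The effect of a binary treatment in a panel is often measured by fitting the two-way fixed effects (TWFE) equation
$$Y_{it}=\alpha_i+\lambda_t+\tau W_{it}+\epsilon_{it}.\tag{1.1}$$
Arkhangelsky, Imbens, Lei and Luo (2024; AILL below) protect this regression against misspecification with a model $\hat\pi_i$ for the distribution of the path $W_i=(W_{i1},\dots,W_{iT})$. Their reshaped inverse propensity weighted (RIPW) estimator gives unit $i$ the weight $\Pi(W_i)/\hat\pi_i(W_i)$, where $\Pi$ is a chosen distribution on paths. The target is the doubly average treatment effect (DATE) $\tau^*=n^{-1}\sum_{i,t}\xi_t\tau_{it}$. Here $\tau_{it}$ is the mean effect for unit $i$ in period $t$, and $\xi$ is a given probability vector.

Their main result (Theorems 2.1 and 3.1, in the form proved in Theorems A.2 and A.3) is
$$\hat\tau(\Pi)-\tau^*=O_{\mathbb P}\big(\bar\delta_\pi^{\rm A}\,\bar\delta_y^{\rm A}+\sqrt{\bar\rho}\,\big).\tag{1.2}$$
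The factors $\bar\delta^{\rm A}_\pi$ and $\bar\delta^{\rm A}_y$ are the errors of the assignment and outcome models, and $\bar\rho$ measures dependence across units. The result assumes static effects and fixed $T$. Every unit must have probability bounded away from zero on every path in the support of $\Pi$. Finally, $\Pi$ must solve the DATE equation
$$\mathbb E_{\Pi}\big[(\operatorname{diag}(W)-\xi W^\top)J(W-\mathbb E_\Pi W)\big]=0,\qquad J=I_T-\mathbf 1_T\mathbf 1_T^\top/T.\tag{1.3}$$
This equation need not have a solution. AILL leave efficiency and time-varying dynamic effects open.

In this paper we strengthen (1.2) and show that the stronger result is sharp. Section 2 introduces a pairwise propensity weighted (PPW) estimator and proves a finite-sample version of (1.2) for it. The bound needs neither (1.3) nor common paths, and its assignment error involves only two-period marginals. It covers dynamic effects and permits $T$ to grow at any rate. A different estimator is unavoidable: in simple designs covered by our theorem, every nonnegative unit weighting of (1.1) is inconsistent.

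Section 3 shows that our condition on the design is necessary for any doubly robust estimator, and that one-period propensity scores do not suffice in general. Section 4 shows that the PPW estimator is locally minimax, including the constant, even among estimators that use a model of the whole path.

Apart from AILL, the closest work is Arkhangelsky and Imbens (2022). They impose linear constraints on unit-by-period weights to identify some convex combination of effects under either of two models, whereas our target is specified in advance. Huber (2026) obtains double robustness for a differenced regression with effects that are constant across periods. Wang and Xu (2026) use long pre-treatment histories to obtain a different kind of robustness, to latent factors and feedback. Chen (2024) characterizes the designs under which a given regression has a causal interpretation. Efficiency is studied by Roth and Sant'Anna (2023) under random adoption timing, and by Kennedy-Shaffer (2024) and Chen, Sant'Anna and Xie (2025) under parallel trends.

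Several ingredients are borrowed. The estimator has the augmented form of Robins, Rotnitzky and Zhao (1994). Weighting by an inverse second-moment matrix of the design appears in Wooldridge (2004), Swaminathan et al. (2017) and Graham and Pinto (2022). In the static case our weights are recentered instruments in the sense of Borusyak and Hull (2023), and the efficient weights follow the generalized least squares logic of Chamberlain (1992). Graph connectivity is a familiar identification condition for fixed effects (Jochmans and Weidner, 2019). Our lower bounds use mixtures, in the tradition of Robins and Ritov (1997).

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|A\|_\infty$ for the largest absolute row sum. The pseudoinverse is $A^+$ and the entrywise product is $A\circ A'$. For a random vector, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. All proofs are in the appendices.

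## 2 Pairwise Propensity Weighted Estimator

### 2.1 Causal framework and estimands

There are $n$ units and $T\ge2$ periods, and covariates are held fixed. The path $W_i\in\{0,1\}^T$ has distribution $\pi_i$. Units need not be independent or identically distributed.

The outcome in period $t$ depends on the path through a known exposure $\phi_t(w)$, in the terminology of Aronow and Samii (2017). Thus $Y_{it}=Y_{it}(\phi_t(W_i))$. The *static model* has $\phi_t(w)=w_t$. Including lags in $\phi_t$ allows dynamic effects that vary freely over units and time.

A *cell* is a pair $c=(t,a)$, where $a$ is a possible value of $\phi_t$. A path $w$ *visits* the cells $(t,\phi_t(w))$. Let $d$ be the number of cells, and let $\mu_i\in\mathbb R^d$ have entries $\mathbb E[Y_{it}(a)]$. Let $B_w$ be the $T\times d$ matrix that selects the cells visited by $w$, and write $B_i=B_{W_i}$.

The target is
$$\tau^*=\frac1n\sum_{i=1}^n\ell^\top\mu_i,\qquad \ell\ne0,\quad \ell^\top\mathbf 1_d=0.$$
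The DATE is the static case with $\ell_{(t,a)}=(2a-1)\xi_t$.

### 2.2 The estimator

The analyst supplies a working design $\hat\pi_i$ and a working mean $\hat\mu_i$, which may be zero. We treat both as nonrandom. As in AILL's Theorem 3.1, this covers estimates from independent data by conditioning.

Let $Q_i$ be a positive semidefinite $T\times T$ matrix whose kernel is spanned by $\mathbf 1_T$. The default is $Q_i=J$. Define
$$\hat M_i=\mathbb E_{W\sim\hat\pi_i}[B_W^\top Q_iB_W],\qquad \beta_i=\hat M_i^+\ell,\qquad \gamma_i(w)=Q_iB_w\beta_i.\tag{2.1}$$
The entry of $\hat M_i$ at cells $(t,a),(t',a')$ is $(Q_i)_{tt'}\,\hat\pi_i(\phi_t=a,\phi_{t'}=a')$. Only pairwise propensity scores therefore enter (2.1).

We estimate common cell effects by a within regression. Put $\tilde Y_i=Y_i-B_i\hat\mu_i$ and
$$\hat G=\frac1n\sum_iB_i^\top JB_i,\qquad \hat g=\frac1n\sum_iB_i^\top J\tilde Y_i,\qquad \hat\theta=\hat G^\dagger\hat g.$$
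For a constant $\kappa\in(0,1]$, the matrix $\hat G^\dagger$ inverts the eigenvalues of $\hat G$ that are at least $\kappa/2$ and sets the others to zero. The PPW estimator is
$$\hat\tau=\frac1n\sum_{i=1}^n\Big\{\ell^\top(\hat\mu_i+\hat\theta)+\gamma_i(W_i)^\top(\tilde Y_i-B_i\hat\theta)\Big\}.\tag{2.2}$$

### 2.3 Technical assumptions

**Assumption 2.1 (mean ignorability).** $\mathbb E[Y_i\mid W_i]=B_i\mu_i$ for every $i$.

**Assumption 2.2 (range condition).** $\ell\in\operatorname{range}(\hat M_i)$ for every $i$.

**Assumption 2.3 (pooled overlap).** The matrix $G=\mathbb E\hat G$ has $\ell$ in its range, and its nonzero eigenvalues are at least $\kappa$.

Let $\rho_{ij}$ be the maximal correlation between $(W_i,Y_i)$ and $(W_j,Y_j)$, with $\rho_{ii}=1$. Set
$$\bar\rho=\frac1{n^2}\sum_{i,j}\rho_{ij},\qquad \sigma=\max_i\|J\tilde Y_i\|_{L^2},\qquad L=\max_i\|Q_i\|_\infty\|\beta_i\|.$$
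Independent units have $\bar\rho=1/n$. We measure the errors of the two working models by
$$\delta_{\pi i}=\max_{t,t'}\sum_{a,a'}\big|(\hat\pi_i-\pi_i)(\phi_t=a,\phi_{t'}=a')\big|,\qquad \bar\delta_\pi^2=\frac1n\sum_i\delta_{\pi i}^2,$$
$$\bar\delta_y^2=\min_{\theta\in\mathbb R^d,\ \alpha\in\mathbb R^n}\frac1n\sum_i\|\mu_i-\hat\mu_i-\theta-\alpha_i\mathbf 1_d\|^2.$$
Each error vanishes on a larger model than its counterpart in (1.2). The first is zero when the two-period marginals are correct. The second is zero under (1.1) with $\hat\mu_i=0$, even if $\tau$ is replaced by unknown period effects $\tau_t$.

### 2.4 Double robustness and the range condition

Our main result is the following.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, for all $n$ and $T$,*
$$\|\hat\tau-\tau^*\|_{L^2}\le CL\big(\bar\delta_\pi\bar\delta_y+\sigma\sqrt{\bar\rho}\,\big),$$
*where $C$ depends only on $\kappa$.*

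The next result makes the assumptions explicit. Call a distribution on paths *$\eta$-regular* if $\eta\le\mathbb P(W_t=1)\le1-\eta$ for all $t$, and the largest eigenvalue of the correlation matrix of $W$ is at most $(1-\eta)T$. The eigenvalue bound holds whenever the root mean square entry of that matrix is at most $1-\eta$. It requires no mixing over time.

**Proposition 2.1.** *Let $S$ be the support of $\hat\pi_i$.*

*(a) Join two cells if some path in $S$ visits both. The range condition holds for unit $i$ if and only if $\ell$ sums to zero on each connected component.*

*(b) For a DATE, the range condition holds if and only if $\xi_t=0$ whenever $w_t$ is constant on $S$ and, in the special case $S=\{w,\mathbf 1_T-w\}$, also $\xi^\top w=1/2$. When it holds, for $w\in S$,*
$$\gamma_i(w)=Q_i\operatorname{diag}(w-\hat p_i)\,(\hat\Omega_i\circ Q_i)^+\xi,$$
*where $\hat p_i$ and $\hat\Omega_i$ are the mean and covariance of $W$ under $\hat\pi_i$.*

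*(c) In the static model, an $\eta$-regular distribution satisfies $\beta^\top\mathbb E[B_W^\top JB_W]\beta\ge\eta^2\|\beta\|^2$ for all $\beta\perp\mathbf 1_d$.*

By (b), unless the design consists of two complementary paths, the range condition holds for every DATE supported on periods in which both treatments can occur. The supports may differ across units, and may even be disjoint. For example, let $T\ge3$ and treat unit $i$ in a random set of $k_i$ periods, where $k_i\in\{1,\dots,T-1\}$ varies with $i$.

Part (a) covers event studies. If $\phi_t(w)=(w_1,\dots,w_t)$, the components group the visited cells by their first-period treatment. The condition then holds for every contrast between two paths in $S$ that start alike.

Part (c) gives a guarantee for long panels.

**Corollary 2.1.** *Consider a DATE with $\xi_t\le K/T$. Suppose that Assumption 2.1 holds, $\mathbb E\tilde Y_{it}^2\le K$, and all $\pi_i$ and $\hat\pi_i$ are $\eta$-regular. With $Q_i=J$ and $\kappa=\eta^2$,*
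$$\|\hat\tau-\tau^*\|_{L^2}\le C(\eta,K)\big(\bar\delta_\pi\,\bar\delta_y/\sqrt T+\sqrt{\bar\rho}\,\big)\qquad\text{for all }n,T.$$

Here $\bar\delta_y/\sqrt T$ is the outcome error per period. Every individual path may have exponentially small probability.

Theorem 2.1 also recovers (1.2). The RIPW estimator discards paths outside the support $S^*$ of $\Pi$. We can do the same by setting $B_w=0$ for $w\notin S^*$, and $\tilde Y_i=0$ when $W_i\notin S^*$.

**Corollary 2.2.** *Suppose that the assumptions of AILL's Theorem 3.1 hold with nonrandom working models, and that $\Pi$ solves (1.3). Then the trimmed PPW estimator, with $Q_i=J$ and a small enough fixed $\kappa$, satisfies (1.2).*

### 2.5 Inference

Write $\gamma_i=\gamma_i(W_i)$ and $\hat b=\ell-n^{-1}\sum_iB_i^\top\gamma_i$. Put $\theta_0=G^+\mathbb E\hat g$, $u=G^+\mathbb E\hat b$ and $\hat u=\hat G^\dagger\hat b$. Define
$$\psi_i=(\gamma_i+B_iu)^\top J(\tilde Y_i-B_i\theta_0),\qquad \hat\psi_i=(\gamma_i+B_i\hat u)^\top J(\tilde Y_i-B_i\hat\theta).$$
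Let $s_n^2=n^{-1}\sum_i\operatorname{Var}(\psi_i)$ and $\hat s_n^2=n^{-1}\sum_i\hat\psi_i^2$.

**Theorem 2.2.** *Under Assumptions 2.1–2.3, with $C$ depending only on $\kappa$,*
$$\mathbb E\Big|\hat\tau-\tau^*-\frac1n\sum_i(\psi_i-\mathbb E\psi_i)\Big|\le CL(\bar\delta_\pi\bar\delta_y+\sigma\bar\rho).$$
*Suppose also that units are independent, $\kappa$ is fixed, $s_n>0$, and*
$$L\big(\sqrt n\,\bar\delta_\pi\bar\delta_y+\sigma/\sqrt n\big)=o(s_n),\qquad \sum_i\mathbb E\psi_i^4=o(n^2s_n^4).$$
*Then $\hat\tau\pm z_{1-\alpha/2}\,\hat s_n/\sqrt n$ has asymptotic coverage at least $1-\alpha$, where $z_{1-\alpha/2}$ is the normal quantile. The number of periods may depend on $n$.*

### 2.6 Discussion

The restrictions behind (1.2) cannot be removed by a better choice of unit weights. Let $\hat\tau(\omega)$ be the estimate from (1.1) with weights $\omega_i\ge0$. The weights may depend on the data in any way for which the estimate is defined.

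**Proposition 2.2.** *Take the static model with independent units, $\xi_t=1/T$ and $Y_{it}(0)=0$.*

*(a) Let $T=5$, let $W_i$ be uniform on $\{11100,\,00010,\,00001\}$, and let $Y_{it}(1)=1\{t\le3\}$. Then $\tau^*=3/5$, but $\hat\tau(\omega)\le9/16$ for every $\omega$.*

*(b) Let $T$ be even and $Y_{it}(1)=1\{t\le T/2\}$. Let the $W_{it}$ be independent, with mean $1/2$ for $t\le T/2$ and $1/4$ otherwise. Then $\tau^*=1/2$, but $\sup_\omega|\hat\tau(\omega)-4/7|\to0$ in probability as $T/\log n\to\infty$.*

In both examples, the PPW estimator with the true design and $\hat\mu_i=0$ has error $O(n^{-1/2})$ by Theorem 2.1.

## 3 Limits of Design Robustness

We now ask whether some other estimator could work under weaker conditions. Fix $T$, the exposures, $\ell$, and a common working design $\hat\pi$ with matrix $\hat M$. Take $\hat\mu_i=0$.

Let $\mathcal P$ be the class of populations with independent units, potential outcomes in $[-1,1]$ that are independent of $W_i$, and $\hat\pi/2\le\pi_i\le2\hat\pi$. We use the following subclasses:

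- $\mathcal P_y$, where $\bar\delta_y=0$;
- $\mathcal P_{\rm path}$, where $\pi_i=\hat\pi$ for all $i$;
- $\mathcal P_k$ for $k=1,2$, where the exposures in any $k$ periods have the same joint law under each $\pi_i$ as under $\hat\pi$;
- $\mathcal P(r_\pi,r_y)$, where $\bar\delta_\pi\le r_\pi$ and $\bar\delta_y\le r_y$.

For a class $\mathcal Q$, let $\mathfrak R_n(\mathcal Q)=\inf_{\tilde\tau}\sup_{\mathcal Q}\mathbb E|\tilde\tau-\tau^*|$, where the infimum is over all estimators.

**Theorem 3.1.** *There are positive constants $C$ and $c_0$ such that the following hold for every $n$.*

*(a) If $\ell\in\operatorname{range}(\hat M)$, then $\mathfrak R_n(\mathcal P_2\cup\mathcal P_y)\le C/\sqrt n$. Otherwise $\mathfrak R_n(\mathcal P_{\rm path}\cup\mathcal P_y)\ge c_0$.*

*(b) If $\hat\pi$ has full support on $\{0,1\}^T$ and the target is any DATE, then $\mathfrak R_n(\mathcal P_1\cup\mathcal P_y)\ge c_0$.*

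*(c) Let a cell $c$ be visited with probability $p$ under $\hat\pi$. For $r_\pi\le1/2$ and $r_y\le1$,*
$$\mathfrak R_n(\mathcal P(r_\pi,r_y))\ge|\ell_c|(1-p)\,r_\pi r_y/4.$$

By (a), any target that can be estimated doubly robustly from a model of the whole path can also be estimated from pairs of periods. AILL's Appendix D illustrates that certain estimators based on one-period propensity scores fail to be doubly robust. Part (b) shows that, for designs with full support, all such estimators fail. Part (c) shows that the product term in Theorem 2.1 has the right order for fixed $T$. It is a panel analogue of the bounds of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024).

## 4 Efficiency

### 4.1 The local minimax variance

Fix $T$, the exposures, $\ell$ and a constant $K$. Let $\Sigma_i$ be given covariance matrices with eigenvalues in $[1/K,K]$, and take
$$Q_i=\Sigma_i^{-1}-\frac{\Sigma_i^{-1}\mathbf 1_T\mathbf 1_T^\top\Sigma_i^{-1}}{\mathbf 1_T^\top\Sigma_i^{-1}\mathbf 1_T},\qquad V_n=\frac1n\sum_i\ell^\top\hat M_i^+\ell.$$
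Let $\mathcal N_n$ be the following neighborhood of the working models. Units are independent, and $Y_{it}(a)=\mu_{i,(t,a)}+\varepsilon_{it}$ with $\varepsilon_i\sim N(0,\Sigma_i)$ independent of $W_i$. In addition,
$$|\pi_i(w)-\hat\pi_i(w)|\le n^{-1/3}\hat\pi_i(w),\qquad \|\mu_i-\hat\mu_i\|\le1,\qquad \bar\delta_y\le n^{-1/3}.$$
Both models may be wrong, but the product of their errors is $o(n^{-1/2})$.

**Theorem 4.1.** *Suppose that Assumption 2.2 holds with $\|\beta_i\|\le K$. Suppose also that the nonzero eigenvalues of $G_0=n^{-1}\sum_i\mathbb E_{\hat\pi_i}[B_W^\top JB_W]$ are at least $2\kappa$, with $\kappa$ fixed. Then*
$$V_n-o(1)\le n\inf_{\tilde\tau}\sup_{\mathcal N_n}\mathbb E(\tilde\tau-\tau^*)^2\le n\sup_{\mathcal N_n}\mathbb E(\hat\tau-\tau^*)^2\le V_n+o(1).$$

The competing estimators may use all of $\hat\pi_i$, so restricting attention to pairs costs no precision. The theorem allows serial correlation and heteroskedasticity, but it requires the covariance not to depend on the realized path. Theorems 2.1 and 2.2 remain valid if $\Sigma_i$ is misspecified.

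### 4.2 Staggered adoption

The gain over RIPW is unbounded even in designs for which (1.3) has solutions.

**Proposition 4.1.** *Take the DATE with $\xi_t=1/T$, and let $\Sigma_i=I_T$ and $\mu_i=\hat\mu_i=0$. Let $\pi_i=\hat\pi_i$ be supported on the $T+1$ staggered paths, with $1/K\le(T+1)\pi_i(w)\le K$ on each. Let $V_n(\Pi)$ be the asymptotic variance of $\sqrt n\,\hat\tau(\Pi)$. Then*
$$V_n\le\frac{12K(1+\log T)}{T},\qquad V_n(\Pi)\ge\frac1{32K}$$
*for every solution $\Pi$ of (1.3) on these paths for which RIPW is defined.*

## 5 Conclusion

Double robustness in panels is governed by a linear condition on the design and by assignment probabilities for pairs of periods. A closed-form estimator built from these quantities is valid for long panels and dynamic effects, and it is locally efficient. Like AILL, we maintain strict exogeneity, so assignments that respond to past outcomes are not covered.

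## A Statistical Properties of the PPW Estimator

### A.1 Setup and preliminaries

In this appendix $C$ depends only on $\kappa$, and we may assume $\sigma<\infty$. Define
$$A_i=B_i^\top JB_i,\qquad R_i=J(\tilde Y_i-B_i\theta_0),\qquad \Delta_i=\mu_i-\hat\mu_i-\theta_0,$$
$$b_i=\ell-\mathbb E[B_i^\top\gamma_i],\qquad \hat\zeta=\hat g-\hat G\theta_0=\frac1n\sum_iB_i^\top R_i.$$
Assumption 2.1 gives $\mathbb E[R_i\mid W_i]=JB_i\Delta_i$.

We have $\|B_w\|\le1$, and $\|Q_i\|\le\|Q_i\|_\infty$ by symmetry. Together with $\ell=\hat M_i\beta_i$, these give
$$\|A_i\|\le1,\quad \|\gamma_i\|\le L,\quad \|\ell\|\le L,\quad \|\hat b\|\le2L,\quad \|u\|+\|\hat u\|\le CL.$$
Also $\|\theta_0\|\le\sigma/\kappa$, so $\|R_i\|_{L^2}\le C\sigma$.

Let $\mathcal R=\operatorname{range}(G)$. If $Gx=0$, then $JB_ix=0$ almost surely for every $i$. Hence the columns of $B_i^\top J$ lie in $\mathcal R$ almost surely. Since $\gamma_i=J\gamma_i$ and $\ell\in\mathcal R$, both $\mathbb E\hat g$ and every $b_i$ lie in $\mathcal R$. It follows that $\mathbb E\hat\zeta=0$ and $\mathbb E[\hat b-\hat Gu]=0$. Finally, $JB_w\mathbf 1_d=0$, so $\mathbf 1_d\perp\mathcal R$.

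**Lemma A.1.** *If $X_i$ is a vector-valued function of $(W_i,Y_i)$, then*
$$\Big\|\frac1n\sum_i(X_i-\mathbb EX_i)\Big\|_{L^2}\le\sqrt{\bar\rho}\,\max_i\|X_i\|_{L^2}.$$

*Proof.* By the definition of $\rho_{ij}$ and Cauchy–Schwarz, $\sum_k\operatorname{Cov}(X_{ik},X_{jk})\le\rho_{ij}\|X_i\|_{L^2}\|X_j\|_{L^2}$. Sum over $i$ and $j$. ∎

Let $P$ be the spectral projection of $\hat G$ onto eigenvalues below $\kappa/2$. Then
$$\hat G^\dagger\hat G=I-P,\qquad \|\hat G^\dagger\|\le2/\kappa,\qquad \|\hat GP\|\le\kappa/2.$$
When $T$ is large, $\hat G$ need not be close to $G$ in operator norm. The next lemma avoids this difficulty by applying the perturbation argument of Davis and Kahan (1970) to one fixed vector at a time.

**Lemma A.2.** *For every nonrandom $x\in\mathcal R$, $\|Px\|_{L^2}\le2\sqrt{\bar\rho}\,\|x\|/\kappa$.*

*Proof.* Let $m\le1$ be the supremum of $\|Px\|_{L^2}$ over unit vectors $x\in\mathcal R$. For such an $x$, put $y=G^+x$. Then $y\in\mathcal R$, $\|y\|\le1/\kappa$, and
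$$Px=\hat GPy-P(\hat G-G)y.$$
The first term has $L^2$ norm at most $(\kappa/2)\|Py\|_{L^2}\le m/2$. By Lemma A.1, the second has $L^2$ norm at most $\sqrt{\bar\rho}/\kappa$. Thus $m\le m/2+\sqrt{\bar\rho}/\kappa$. ∎

Now use the identities
$$\hat\theta-\theta_0=\hat G^\dagger\hat\zeta-P\theta_0,\qquad \hat u-u=\hat G^\dagger(\hat b-\hat Gu)-Pu.$$
The two lemmas give
$$\|\hat\zeta\|_{L^2}+\|P\theta_0\|_{L^2}+\|\hat\theta-\theta_0\|_{L^2}\le C\sigma\sqrt{\bar\rho},\tag{A.1}$$
$$\|\hat b-\hat Gu\|_{L^2}+\|Pu\|_{L^2}+\|\hat u-u\|_{L^2}\le CL\sqrt{\bar\rho}.\tag{A.2}$$

**Lemma A.3.** *We have $\|b_i\|\le L\delta_{\pi i}$. The orthogonal projections $\Delta_i'$ of $\Delta_i$ onto $\mathcal R$ satisfy $n^{-1}\sum_i\|\Delta_i'\|^2\le C\bar\delta_y^2$.*

*Proof.* Let $M_i=\mathbb E[B_i^\top Q_iB_i]$, so that $b_i=(\hat M_i-M_i)\beta_i$. Row $(t,a)$ of the symmetric matrix $\hat M_i-M_i$ has absolute sum at most $\sum_{t'}|(Q_i)_{tt'}|\delta_{\pi i}$. Its operator norm is therefore at most $\|Q_i\|_\infty\delta_{\pi i}$, which proves the first claim.

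Write $\mu_i-\hat\mu_i=\theta_1+\alpha_i\mathbf 1_d+r_i$ with $n^{-1}\sum_i\|r_i\|^2=\bar\delta_y^2$. Then $\mathbb E\hat g=G\theta_1+n^{-1}\sum_j\mathbb E[A_j]r_j$. Hence
$$\Delta_i'=G^+Gr_i-G^+\frac1n\sum_j\mathbb E[A_j]r_j,$$
and $\|\Delta_i'\|\le\|r_i\|+\bar\delta_y/\kappa$. ∎

### A.2 Proof of Theorem 2.1

From (2.2),
$$\hat\tau-\tau^*=\frac1n\sum_i(\gamma_i^\top R_i-\ell^\top\Delta_i)+\hat b^\top(\hat\theta-\theta_0).$$
Since $\mathbb E[\gamma_i^\top R_i]=(\ell-b_i)^\top\Delta_i$ and $b_i\in\mathcal R$, this becomes
$$\hat\tau-\tau^*=-\frac1n\sum_ib_i^\top\Delta_i'+\frac1n\sum_i\big(\gamma_i^\top R_i-\mathbb E[\gamma_i^\top R_i]\big)+\hat b^\top(\hat\theta-\theta_0).\tag{A.3}$$
By Lemma A.3 and Cauchy–Schwarz, the first term is at most $CL\bar\delta_\pi\bar\delta_y$ in absolute value. By Lemma A.1, the second has $L^2$ norm at most $CL\sigma\sqrt{\bar\rho}$. The same bound holds for the third by (A.1) and $\|\hat b\|\le2L$. ∎

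### A.3 Proof of Theorem 2.2

Because $\hat G(\hat\theta-\theta_0)=(I-P)\hat\zeta-\hat GP\theta_0$,
$$\hat b^\top(\hat\theta-\theta_0)=u^\top\hat\zeta+(\hat b-\hat Gu)^\top(\hat\theta-\theta_0)-(Pu)^\top(\hat\zeta+\hat GP\theta_0).$$
By (A.1), (A.2) and Cauchy–Schwarz, the last two terms have $L^1$ norm at most $CL\sigma\bar\rho$. Since $\mathbb E\hat\zeta=0$, the middle term of (A.3) plus $u^\top\hat\zeta$ equals $n^{-1}\sum_i(\psi_i-\mathbb E\psi_i)$. This proves the expansion.

Under the additional conditions, the remainder is $o_{\mathbb P}(s_n/\sqrt n)$. Lyapunov's theorem then gives $\sqrt n(\hat\tau-\tau^*)/s_n\to N(0,1)$ in distribution.

For the variance estimate, note that
$$|\hat\psi_i-\psi_i|\le\|\hat u-u\|\,\|R_i\|+CL\|\hat\theta-\theta_0\|.$$
The root mean square of $\hat\psi_i-\psi_i$ is therefore $O_{\mathbb P}(L\sigma/\sqrt n)=o_{\mathbb P}(s_n)$. By Chebyshev's inequality, $n^{-1}\sum_i\psi_i^2=n^{-1}\sum_i\mathbb E\psi_i^2+o_{\mathbb P}(s_n^2)$, and the mean on the right is at least $s_n^2$. Hence $\hat s_n/s_n\ge1-o_{\mathbb P}(1)$, which gives the coverage claim. ∎

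## B The Range Condition and Its Consequences

### B.1 Proof of Proposition 2.1 and Corollary 2.1

Drop the hats and the index $i$.

(a) A vector $\beta$ lies in $\ker M$ if and only if $B_w\beta$ is a constant vector for each $w\in S$. This holds exactly when $\beta$ is constant on each component. The range of $M$ is the orthogonal complement of this kernel.

(b) Make the invertible change of variables $\beta_{(t,a)}=x_t+(a-p_t)v_t$. Then $B_w\beta=x+\operatorname{diag}(w-p)v$ and
$$\beta^\top M\beta=x^\top Qx+v^\top(\Omega\circ Q)v,\qquad \ell^\top\beta=\xi^\top v.\tag{B.1}$$
The equation $M\beta=\ell$ is therefore equivalent to $Qx=0$ and $(\Omega\circ Q)v=\xi$. All solutions give the same $QB_w\beta$ for $w\in S$, which proves the formula for $\gamma$.

By (a), solvability does not depend on $Q$, so it is equivalent to $\xi\perp\ker(\Omega\circ J)$. A vector $v$ lies in this kernel if and only if all the variables $v_t(W_t-p_t)$ equal a single variable $U$ almost surely. The case $U\equiv0$ occurs exactly when $v$ is supported on periods in which $W_t$ is constant.

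If $U\not\equiv0$, every $W_t$ is a nonconstant function of $W_1$, so $S=\{w,\mathbf 1_T-w\}$. For such a support, $W_t-p_t=(2w_t-1)(1\{W=w\}-\pi(w))$. The kernel is then spanned by $2w-\mathbf 1_T$, and orthogonality means $\xi^\top w=1/2$.

(c) Let $\Lambda$ be the diagonal part of $\Omega$, and let $\lambda_{\max}$ be the largest eigenvalue of the correlation matrix. Then
$$\Omega\circ J=\Lambda-\Omega/T\succeq(1-\lambda_{\max}/T)\Lambda.\tag{B.2}$$
Let $\bar x$ be the mean of the entries of $x$. With $Q=J$, (B.1) gives
$$\beta^\top M\beta\ge\eta\big(\|Jx\|^2+v^\top\Lambda v\big)=\eta\sum_t\mathbb E(\beta_{(t,W_t)}-\bar x)^2\ge\eta^2\|\beta-\bar x\mathbf 1_d\|^2.$$
The right side is at least $\eta^2\|\beta\|^2$ when $\beta\perp\mathbf 1_d$.

For Corollary 2.1, part (c) gives Assumptions 2.2 and 2.3. Since $\|J\|_\infty\le2$, it also gives $L\le2\|\ell\|/\eta^2\le2\sqrt{2K/T}/\eta^2$. Finally, $\sigma\le\sqrt{KT}$. Apply Theorem 2.1. ∎

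### B.2 Proof of Corollary 2.2

AILL assume $\pi_i(w),\hat\pi_i(w)\ge c_0>0$ on $S^*$, together with bounded second moments. Their error measures are
$$(\bar\delta^{\rm A}_\pi)^2=\frac1n\sum_{i,w}\pi_i(w)\{\hat\pi_i(w)-\pi_i(w)\}^2,\qquad (\bar\delta^{\rm A}_y)^2=\frac1n\sum_i\big(\|\hat m_i-m_i\|^2+\|\hat\nu_i-\nu_i\|^2\big).$$
Here $m_{it}$ is the doubly centered version of $\mathbb EY_{it}(0)$, and $\nu_{it}=\tau_{it}-\tau^*$.

Take $\hat\mu_{i,(t,a)}=\hat m_{it}+a\hat\nu_{it}$. Up to unit and cell effects, $\mu_i-\hat\mu_i$ has entries $m_{it}-\hat m_{it}+a(\nu_{it}-\hat\nu_{it})$. So $\bar\delta_y\le\sqrt3\,\bar\delta_y^{\rm A}$. The moment bounds give $\sigma=O(1)$.

Trimming preserves $\|B_w\|\le1$, $JB_w\mathbf 1_d=0$ and $\mathbb E[\tilde Y_i\mid W_i]=B_i(\mu_i-\hat\mu_i)$. Appendix A therefore applies with $\delta_{\pi i}$ replaced by $\sum_{w\in S^*}|\hat\pi_i(w)-\pi_i(w)|$, which bounds $\|\hat M_i-M_i\|$. The root mean square of this quantity is at most $\sqrt{|S^*|/c_0}\,\bar\delta_\pi^{\rm A}$.

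It remains to check Assumptions 2.2 and 2.3. Put $p=\mathbb E_\Pi W$ and $D=\mathbb E_\Pi\|J(W-p)\|^2$, which is positive under AILL's support assumption. Define $f(w)=\Pi(w)J(w-p)/D$. Since $\sum_wf(w)=0$, equation (1.3) says
$$\sum_{w:\,w_t=1}f_t(w)=\xi_t,\qquad \sum_{w:\,w_t=0}f_t(w)=-\xi_t.\tag{B.3}$$
Thus $\ell=\sum_{w\in S^*}B_w^\top Jf(w)$ lies in the range of the fixed matrix $G^*=\sum_{w\in S^*}B_w^\top JB_w$. Both $\hat M_i$ and $G$ lie between $c_0G^*$ and $G^*$. The two assumptions follow, with $L=O(1)$. ∎

### B.3 Proof of Proposition 2.2

Put $D_{ij}=W_i-W_j$. Removing the unit and time effects and writing weighted covariances as sums over pairs gives
$$\hat\tau(\omega)=\frac{\sum_{i<j}\omega_i\omega_j\,D_{ij}^\top J(Y_i-Y_j)}{\sum_{i<j}\omega_i\omega_j\,D_{ij}^\top JD_{ij}}.$$
This is a form of AILL's Theorem A.1. It shows that $\hat\tau(\omega)$ is a convex combination of the ratios $D_{ij}^\top J(Y_i-Y_j)/D_{ij}^\top JD_{ij}$ over pairs with $JD_{ij}\ne0$.

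In (a), the ratio is $(9/5)/(16/5)=9/16$ when $11100$ is paired with either other path. It is zero for the remaining pair.

In (b), apply Hoeffding's inequality to the sums of $D_{ij,t}$ and $D_{ij,t}^2$ over each half of the periods, and take a union bound over pairs. We have $\mathbb ED_{ij,t}=0$, while $\mathbb ED_{ij,t}^2$ is $1/2$ in the first half and $3/8$ in the second. Uniformly over pairs, the numerator divided by $T$ tends to $1/4$ in probability, and the denominator divided by $T$ tends to $7/16$. ∎

## C Proof of Theorem 3.1

For the upper bound in (a), take $Q_i=J$. Then $\hat M/2\preceq G\preceq2\hat M$ on $\mathcal P$, and Theorem 2.1 applies.

### C.1 A mixture lemma

A *type* is a pair $(\pi,\mu)$, where $\pi$ is a distribution with $\hat\pi/2\le\pi\le2\hat\pi$ and $\sum_c|\mu_c|\le1$. A unit of this type draws $W\sim\pi$. Independently, it draws its vector of potential outcomes $z\in\{-1,1\}^d$ with probability $2^{-d}(1+\mu^\top z)$. This vector has mean $\mu$.

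**Lemma C.1.** *Let $(\pi,\mu)$ and $(\pi',\mu')$ be random types with finitely many values. Suppose that, for all $w$,*
$$\mathbb E\pi(w)=\mathbb E\pi'(w),\qquad \mathbb E[\pi(w)B_w\mu]=\mathbb E[\pi'(w)B_w\mu'].$$
*If $\mathcal Q$ contains every population formed from values of the first type, and every population formed from values of the second, then $\mathfrak R_n(\mathcal Q)\ge|\ell^\top\mathbb E(\mu-\mu')|/2$.*

*Proof.* A unit of type $(\pi,\mu)$ produces the observation $(w,y)$ with probability $2^{-T}\pi(w)(1+y^\top B_w\mu)$. Drawing the $n$ types independently from either distribution therefore gives the same law for the data. An integrable estimator has the same mean $m$ under both mixtures. By Jensen's inequality, its two average risks are at least $|m-\ell^\top\mathbb E\mu|$ and $|m-\ell^\top\mathbb E\mu'|$. The larger of these is at least the stated bound. A nonintegrable estimator has infinite risk. ∎

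### C.2 The constructions

Let $Z$ be a uniform sign, and let $\mathbf e_c$ be the unit vector of cell $c$. Suppose that a vector $\beta\in\mathbb R^d$ and functions $\alpha$ and $h_c$ on the support of $\hat\pi$ satisfy
$$\mathbb E_{\hat\pi}\alpha=\mathbb E_{\hat\pi}h_c=0,\qquad \alpha(w)=\beta_c+h_c(w)\ \text{ whenever }w\text{ visits }c.\tag{C.1}$$
Draw a cell $c$ uniformly and independently of $Z$. For a small fixed $\epsilon>0$, define
$$\pi=\hat\pi(1+\epsilon Zh_c),\quad \mu=\epsilon^2\beta+d\epsilon Z\mathbf e_c;\qquad \pi'=\hat\pi(1+\epsilon Z\alpha),\quad \mu'=\epsilon Z\mathbf 1_d.$$
Then $\mathbb E\pi=\mathbb E\pi'=\hat\pi$. By (C.1), both $\mathbb E[\pi(w)B_w\mu]$ and $\mathbb E[\pi'(w)B_w\mu']$ equal $\epsilon^2\hat\pi(w)\alpha(w)\mathbf 1_T$. Populations of the second kind have only unit effects, so they lie in $\mathcal P_y$. Lemma C.1 gives the lower bound $\epsilon^2|\ell^\top\beta|/2$ for any class containing both kinds.

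*Part (a).* If $\ell\notin\operatorname{range}(\hat M)$, choose $\beta\in\ker\hat M$ with $\ell^\top\beta\ne0$. On the support of $\hat\pi$ we have $B_w\beta=\alpha(w)\mathbf 1_T$ for some function $\alpha$. Subtracting a multiple of $\mathbf 1_d$ from $\beta$ centers $\alpha$ and leaves $\ell^\top\beta$ unchanged. Then (C.1) holds with $h_c=0$, and populations of the first kind lie in $\mathcal P_{\rm path}$.

*Part (b).* Let $p_t=\mathbb E_{\hat\pi}W_t$, and put
$$\alpha(w)=\sum_t\xi_t\frac{w_t-p_t}{p_t(1-p_t)},\qquad \beta_{(t,a)}=\mathbb E_{\hat\pi}[\alpha\mid W_t=a].$$
Then $\ell^\top\beta=\mathbb E_{\hat\pi}\alpha^2$, which is positive by full support. Let $w^{(t)}$ be $w$ with coordinate $t$ flipped. For $c=(t,a)$, define
$$h_c(w)=\begin{cases}\alpha(w)-\beta_c,&w_t=a,\\ -\{\alpha(w^{(t)})-\beta_c\}\,\hat\pi(w^{(t)})/\hat\pi(w),&w_t\ne a.\end{cases}$$
The signed measure $\hat\pi h_c$ has zero mass on $\{w_t=a\}$ and changes sign under the flip. It therefore has zero mass on $\{w_t\ne a\}$, and on $\{w_{t'}=1\}$ for every $t'\ne t$. So (C.1) holds, and populations of the first kind lie in $\mathcal P_1$.

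*Part (c).* Let $h(w)=1\{w\text{ visits }c\}-p$. Compare the type $(\hat\pi,0)$ with
$$\pi=\hat\pi(1+r_\pi Zh),\qquad \mu=\tfrac12r_y\{Z-r_\pi(1-p)\}\mathbf e_c.$$
Both generate populations in $\mathcal P(r_\pi,r_y)$. Since $h(w)=1-p$ whenever $w$ visits $c$, we have $\mathbb E[\pi(w)B_w\mu]=0$. Also $|\ell^\top\mathbb E\mu|=|\ell_c|(1-p)r_\pi r_y/2$. Apply Lemma C.1. ∎

## D Proofs of the Efficiency Results

### D.1 Proof of Theorem 4.1

Since $Q_i\Sigma_iQ_i=Q_i$,
$$\mathbb E_{\hat\pi_i}[\gamma_i(W)^\top\Sigma_i\gamma_i(W)]=\beta_i^\top\hat M_i\beta_i=\ell^\top\beta_i.\tag{D.1}$$
These numbers average to $V_n$. Each lies between $\|\ell\|^2/K$ and $K\|\ell\|$. Also $L=O(1)$.

*Upper bound.* All estimates below are uniform over $\mathcal N_n$. We have $\ker G_0=\bigcap_i\ker\hat M_i$, and $G_0/2\preceq G\preceq2G_0$ for $n\ge8$. So Assumption 2.3 holds and (A.3) applies. Its first term is $O(n^{-2/3})$.

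For the third term, recall that independent centered vectors satisfy $\mathbb E\|\sum_iX_i\|^4\le3n^2\max_i\mathbb E\|X_i\|^4$. Use this in place of Lemma A.1, and repeat the proofs of Lemma A.2 and (A.1) in $L^4$. This gives $\|\hat\theta-\theta_0\|_{L^4}=O(n^{-1/2})$. By the same inequality and Lemma A.3, $\|\hat b\|_{L^4}=O(n^{-1/3})$. The third term is therefore $O(n^{-5/6})$ in $L^2$.

For the middle term, $\gamma_i^\top R_i=\gamma_i^\top\varepsilon_i+\gamma_i^\top B_i\Delta_i'$ almost surely, and the two summands are uncorrelated. By (D.1) and Lemma A.3, $n$ times the variance of the middle term is at most
$$(1+n^{-1/3})V_n+CL^2\bar\delta_y^2=V_n+o(1).$$

*Lower bound.* Let $m_i=\mathbf 1_T^\top\Sigma_i^{-1}\mathbf 1_T$ and $\alpha_i(w)=-\mathbf 1_T^\top\Sigma_i^{-1}B_w\beta_i/m_i$. Then
$$\gamma_i(w)=\Sigma_i^{-1}\{B_w\beta_i+\alpha_i(w)\mathbf 1_T\}.\tag{D.2}$$
Add a bounded multiple of $\mathbf 1_d$ to $\beta_i$ so that $\mathbb E_{\hat\pi_i}\alpha_i=0$. This changes neither $\gamma_i$ nor $\ell^\top\beta_i$.

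Put $\epsilon=n^{-1/8}$ and $h=n^{-1/2}\log n$. For $|s|\le h$ and signs $Z_i$, define
$$\pi_i=\hat\pi_i(1+sZ_i\alpha_i/\epsilon),\qquad \mu_i=\hat\mu_i+s\beta_i+\epsilon Z_i\mathbf 1_d.$$
These populations lie in $\mathcal N_n$ for large $n$, because $h/\epsilon=o(n^{-1/3})$ and $\bar\delta_y=O(h)$. Whatever the signs, the target is $n^{-1}\sum_i\ell^\top\hat\mu_i+sV_n$.

Let the signs be independent and uniform. Fix a unit and drop its index. Write $r=y-B_w(\hat\mu+s\beta)$, $x=\mathbf 1_T^\top\Sigma^{-1}r$ and $k=s\alpha(w)/\epsilon$. Let $\varphi$ be the $N(0,\Sigma)$ density. Averaging over the sign, the density of the observation $(w,y)$ is
$$\hat\pi(w)\,\varphi(r)\,e^{-\epsilon^2m/2}\{\cosh(\epsilon x)+k\sinh(\epsilon x)\}.$$
Since $\partial_sr=-B_w\beta$ and $\partial_sx=m\alpha(w)$, the score for $s$ is
$$r^\top\Sigma^{-1}B_w\beta+\alpha(w)\,\frac{\epsilon^{-1}\tanh(\epsilon x)+\epsilon m\{\tanh(\epsilon x)+k\}}{1+k\tanh(\epsilon x)}.$$
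We have $k=o(1)$ and $|\epsilon^{-1}\tanh(\epsilon x)-x|\le\epsilon^2|x|^3/3$. By (D.2), the score equals $\gamma(w)^\top r$ up to an error bounded by $o(1)(1+\|r\|^3)$, uniformly in the unit and in $s$.

Under the mixture, $W\sim\hat\pi$ and $r=\varepsilon+\epsilon Z\mathbf 1_T$. Hence $r$ has bounded moments and $\gamma(W)^\top r=\gamma(W)^\top\varepsilon$. By (D.1), the Fisher information of the sample is $I_n(s)=n\{V_n+o(1)\}$, uniformly in $s$.

Give $s$ the squared-cosine prior on $[-h,h]$, whose Fisher information is less than $10/h^2$. The densities are smooth in $s$ and the prior vanishes at the endpoints. The van Trees inequality (Gill and Levit, 1995) therefore gives, for every estimator $\tilde s$,
$$\mathbb E(\tilde s-s)^2\ge\frac1{\mathbb EI_n(s)+10/h^2}=\frac1{n\{V_n+o(1)\}}.$$
The target is affine in $s$ with slope $V_n$, so multiplying by $V_n^2$ proves the claim. ∎

### D.2 Proof of Proposition 4.1

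*The PPW variance.* Here $Q_i=J$. Consider first the uniform design, for which $p_t=t/(T+1)$. The number of treated periods $N$ is uniform on $\{0,\dots,T\}$, and $W_t=1\{N>T-t\}$. Thus
$$\mathbb E[N\mid W_t=1]-\mathbb E[N\mid W_t=0]=(T+1)/2.$$
The nonnegative matrix $\Lambda^{-1}\Omega$ therefore has all row sums equal to $(T+1)/2$, so $\lambda_{\max}=(T+1)/2$. By (B.1) and (B.2),
$$\ell^\top M^+\ell=\xi^\top(\Omega\circ J)^{-1}\xi\le\frac{2T}{T-1}\sum_t\frac1{T^2p_t(1-p_t)}=\frac{4(T+1)}{T(T-1)}\sum_{t=1}^T\frac1t.$$
This is at most $12(1+\log T)/T$. In general $\hat M_i\succeq M/K$, and the two matrices have the same kernel. The bound on $V_n$ follows.

*The RIPW variance.* Use $p$, $D$ and $f$ from Appendix B.2. When $\mu_i=0$, the linear expansion in AILL's Theorem 2.2 reads
$$\sqrt n\,\hat\tau(\Pi)=\frac1{\sqrt n}\sum_i\frac{f(W_i)^\top\varepsilon_i}{\pi_i(W_i)}+o_{\mathbb P}(1).$$
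Hence $V_n(\Pi)=n^{-1}\sum_{i,w}\|f(w)\|^2/\pi_i(w)\ge T\mathcal E/K$, where $\mathcal E=\sum_w\|f(w)\|^2$. We show that $T\mathcal E\ge1/32$.

By (B.3) at $t=1$ and $t=T$, the support of $\Pi$ contains $\mathbf 1_T$ and $\mathbf 0_T$. Write its other paths as $w_t=1\{t>t_k\}$, with $1\le t_1<\dots<t_r<T$, and put $x_k=t_k/T$.

Call a period *thin* if at most two support paths are treated in it, or at most two are untreated. By (B.3), a thin period contributes at least $1/(2T^2)$ to $\mathcal E$. If at least $T/8$ periods are thin, then $T\mathcal E\ge1/16$. All periods are thin when $r\le1$. When $r\ge2$, the periods $t\le t_2$ and $t>t_{r-1}$ are thin. We may therefore assume $r\ge2$, $x_2<1/8$ and $x_{r-1}>7/8$.

Let $q_0<\dots<q_r$ be the successive values of $p_t$, and let $\bar p$ and $\bar W$ denote averages over time. By (B.3), the quantity $p_t(1-p_t)-\operatorname{Cov}_\Pi(W_t,\bar W)$ equals $D/T$ for every $t$. Take the difference between periods $t_k+1$ and $t_k$, as in AILL's Appendix C, and divide by $q_k-q_{k-1}$. This gives
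$$q_{k-1}+q_k=x_k+\bar p.$$
The points $y_k=2q_k-\bar p$ thus satisfy $x_k=(y_{k-1}+y_k)/2$. Consequently, for $x\in(0,1]$, the value $y(x)=2p_{\lceil xT\rceil}-\bar p$ is a point of $\{y_0,\dots,y_r\}$ nearest to $x$.

Since $y_1\in(x_1,x_2)\subset(0,1/8)$, we have $y(x)\le1/4$ for $x\le1/8$. Similarly, $y(x)\ge3/4$ for $x\ge7/8$. For uniform $x$, the variance of $y(x)$ is therefore at least $1/64$. It follows that $\|Jp\|^2/T\ge1/256$.

Finally, $f(\mathbf 1_T)$ and $f(\mathbf 0_T)$ are multiples of $Jp$. Equation (B.3) fixes these multiples through $f_1(\mathbf 1_T)=1/T$ and $f_T(\mathbf 0_T)=-1/T$. Since $(\bar p-p_1)+(p_T-\bar p)\le1$,
$$T\mathcal E\ge\frac{\|Jp\|^2}{T}\left\{\frac1{(\bar p-p_1)^2}+\frac1{(p_T-\bar p)^2}\right\}\ge\frac8{256}=\frac1{32}.\qquad∎$$
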